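# A Short Convergence Proof for Potential Reduction in Quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie and Yuan showed that their potential reduction algorithm for convex quadratic semi-definite programming, started on the central path, stops within $O(\sqrt n\log(\langle X^0,S^0\rangle/\epsilon))$ iterations. We give a short, self-contained proof of this theorem for the same algorithm. The scaled primal and dual iterates are compared with their common midpoint, about which the product of their determinants factors exactly. This removes the two technical lemmas of the standard proof: the second order estimate of $\log\det$ and the $\sqrt3/2$ inequality of Kojima, Mizuno and Yoshise.

**key words:** quadratic semi-definite programming, potential reduction, Nesterov-Todd direction, iteration bound.

## 1 Introduction

Semi-definite programming (SDP) minimizes a linear function over an affine section of the cone of positive semi-definite matrices. Nie and Yuan [7] allowed a convex quadratic objective:

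$$
(QSDP)\qquad
\begin{aligned}
\min\quad & q(X)=\langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\\
s.t.\quad & \langle A_i,X\rangle=b_i,\quad i=1,\dots,m,\qquad X\succeq0 .
\end{aligned}
\tag{1.1}
$$

Here $C$, $A_i$ and $X$ belong to the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=tr(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. The quadratic term is defined by

$$
\varphi(X)=\tfrac12\sum_{j=1}^{\ell}(H_jXW_j+W_jXH_j),\qquad H_j,W_j\succeq0. \tag{1.2}
$$

In [7] the map is written as $\sum_jH_jXW_j$, and its values are treated as symmetric. Formula (1.2) agrees with that sum whenever the sum is symmetric, and it always gives the same objective. The property that drives the analysis is

$$
\langle\varphi(X),X\rangle=\sum_{j=1}^{\ell}\|H_j^{1/2}XW_j^{1/2}\|^2\ge0,\qquad X\in\mathcal S^n. \tag{1.3}
$$

We write $\mathcal F^\circ$ for the set of strictly feasible primal-dual triples $(X,y,S)$, those satisfying

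$$
\langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\qquad \sum_{i=1}^my_iA_i+S=C+\varphi(X),\qquad X,S\succ0. \tag{1.4}
$$

As in [7], the Slater condition is assumed.

**Assumption 1.1** *The set $\mathcal F^\circ$ is not empty.*

The main result of [7], Theorem 3.5 there, bounds the number of iterations of a method that reduces the potential function of Tanabe [10] and Todd and Ye [11]. The method goes back to Kojima, Mizuno and Yoshise [4]. For matrix and conic versions, see [5], [6] and [12].

The standard proof comes from [4]. It is used in [12] and [7], and also in the later treatments [2] and [9] of the vector case. It expands the two barrier terms about the current point, with a bound for the second order remainder ([7], Lemma 3.1). The smallest eigenvalue of the scaled iterate then limits the step, so a second lemma, with the constant $\sqrt3/2$, is needed to show that the limited step still makes progress ([7], Lemma 3.3).

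We work about the midpoint of the two *new* scaled iterates. After a step of length $\theta\le1$, all eigenvalues of this midpoint are at least $\sqrt\theta$, however close the current point is to the boundary. The two iterates deviate from it by opposite amounts, so their determinants combine into a difference of squares. Neither lemma is then needed.

The scaling we use is that of Nesterov and Todd [6], and the final count of iterations is the usual one. The measure $\|V^{-1}-V\|$, step-lengths expressed through it, and the device of comparing the difference of the scaled directions with their sum are familiar from path-following methods, see [1], [3] and [8]. Our contribution is Lemma 3.1 and its proof, which we have not found in the literature.

Section 2 recalls the meaning of the stopping test. Section 3 states the algorithm and proves the iteration bound. Section 4 checks that the direction and the line search are well defined.

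## 2 Optimality conditions

Suppose that $(X,y,S)$ satisfies the equations in (1.4), with $X,S\succeq0$. For any feasible point $X'$ of (1.1), convexity gives

$$
q(X')-q(X)\ge\langle C+\varphi(X),X'-X\rangle=\langle S,X'-X\rangle\ge-\langle X,S\rangle. \tag{2.1}
$$

Hence the gap $\langle X,S\rangle$ bounds the error in the objective, and $X$ is optimal if the gap vanishes. The central path consists of the points of $\mathcal F^\circ$ with $XS=\mu I$ for some $\mu>0$.

## 3 The potential reduction algorithm

Fix $\rho\ge\sqrt n$. The choice made in [7] is $\rho=\sqrt n$. The potential function is

$$
\Psi(X,S)=(n+\rho)\log\langle X,S\rangle-\log\det(XS). \tag{3.1}
$$

At a point $(X,y,S)\in\mathcal F^\circ$, put

$$
\tau=\frac{\langle X,S\rangle}{n+\rho},\qquad D=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2},
$$

so that $DSD=X$. The Nesterov-Todd direction $(dX,dy,dS)\in\mathcal S^n\times\Re^m\times\mathcal S^n$ solves

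$$
D^{-1}dX\,D^{-1}+dS=\tau X^{-1}-S, \tag{3.2}
$$

$$
\langle A_i,dX\rangle=0\ \ (i=1,\dots,m),\qquad dS=\varphi(dX)-\sum_{i=1}^m(dy)_iA_i. \tag{3.3}
$$

(Equation (3.3) of [7] has $dX$ in place of this $dS$, a misprint that is corrected in its scaled form (3.9).) By (3.3), moving along the direction preserves the equations in (1.4), and $\langle dX,dS\rangle=\langle dX,\varphi(dX)\rangle\ge0$.

Introduce the scaled matrices

$$
V=\frac{D^{-1/2}XD^{-1/2}}{\sqrt\tau}=\frac{D^{1/2}SD^{1/2}}{\sqrt\tau},\qquad
P=\frac{D^{-1/2}dX\,D^{-1/2}}{\sqrt\tau},\qquad
Q=\frac{D^{1/2}dS\,D^{1/2}}{\sqrt\tau}.
$$

They satisfy

$$
V\succ0,\qquad \|V\|^2=n+\rho,\qquad P+Q=V^{-1}-V,\qquad \langle P,Q\rangle\ge0. \tag{3.4}
$$

The matrices $X+\theta dX$ and $S+\theta dS$ are congruent to $V+\theta P$ and $V+\theta Q$. When they are positive definite,

$$
\Psi(X+\theta dX,S+\theta dS)=\Psi(V+\theta P,V+\theta Q)+\rho\log\tau. \tag{3.5}
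$$

It is therefore enough to study the scaled step. We set

$$
R=V^{-1}-V,\qquad r=\|R\|,\qquad\text{and note that}\quad\langle V,R\rangle=-\rho. \tag{3.6}
$$

Besides $1+a\le e^a$, we shall use

$$
\prod_i(1+a_i)\ge1+\sum_ia_i\qquad\text{if all }a_i\ge0\text{ or all }a_i\in[-1,0]. \tag{3.7}
$$

This follows by induction, because $(1+s)(1+a)\ge1+s+a$ when $sa\ge0$.

**Lemma 3.1** *Let $V,P,Q\in\mathcal S^n$ satisfy (3.4). If $0<\theta\le1$ and $\theta r^2<4$, then $\hat X=V+\theta P$ and $\hat S=V+\theta Q$ are positive definite, and*

$$
\exp\{\Psi(V,V)-\Psi(\hat X,\hat S)\}\ \ge\ \bigl(1+\theta(1-\theta)r^2\bigr)\bigl(1-\tfrac14\theta r^2\bigr). \tag{3.8}
$$

**Proof** After an orthogonal change of basis, $V=diag(v_1,\dots,v_n)$. Let $p=\langle P,Q\rangle$, and write

$$
\hat X=M+E,\qquad \hat S=M-E,\qquad\text{where}\quad M=V+\tfrac\theta2R,\quad E=\tfrac\theta2(P-Q).
$$

The midpoint $M=(1-\frac\theta2)V+\frac\theta2V^{-1}$ is diagonal and positive definite, and

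$$
M^2\succeq V^2+\theta VR=(1-\theta)V^2+\theta I\succeq\theta I. \tag{3.9}
$$

Since $\|P-Q\|^2=r^2-4p$, the symmetric matrix $Z=M^{-1/2}EM^{-1/2}$ therefore satisfies

$$
\|Z\|^2\le\|E\|^2/\theta=\tfrac14\theta r^2-\theta p<1. \tag{3.10}
$$

Thus $M\pm E=M^{1/2}(I\pm Z)M^{1/2}\succ0$. Applying (3.7) to the eigenvalues of $-Z^2$, we get

$$
\det(\hat X\hat S)=\det(M^2)\det(I-Z^2)\ge\det(M^2)\,(1-\|Z\|^2). \tag{3.11}
$$

Next we compare $M$ with $V$. As $\sum_i(v_i^2-1)=\rho$, we have $e^{\theta\rho}\ge\prod_i(1-\theta+\theta v_i^2)$. Together with (3.9) and (3.7), this gives

$$
\begin{aligned}
e^{\theta\rho}\,\frac{\det(M^2)}{\det(V^2)}
&\ge\prod_i(1-\theta+\theta v_i^{2})(1-\theta+\theta v_i^{-2})\\
&=\prod_i\bigl(1+\theta(1-\theta)(v_i^{-1}-v_i)^2\bigr)\ \ge\ 1+\theta(1-\theta)r^2.
\end{aligned}
\tag{3.12}
$$

Finally, $\langle\hat X,\hat S\rangle=n+\rho-\theta\rho+\theta^2p$ by (3.6), so $1+a\le e^a$ gives

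$$
\left(\frac{\langle V,V\rangle}{\langle\hat X,\hat S\rangle}\right)^{n+\rho}\ge e^{\theta\rho-\theta^2p}. \tag{3.13}
$$

By (3.11)-(3.13), the left side of (3.8) is at least $1+\theta(1-\theta)r^2$ times

$$
(1-\|Z\|^2)\,e^{-\theta^2p}\ \ge\ (1-\|Z\|^2)(1-\theta p)\ \ge\ 1-\|Z\|^2-\theta p\ \ge\ 1-\tfrac14\theta r^2,
$$

where we used $\theta\le1$, $p\ge0$ and (3.10). **QED**

A fixed reduction now follows by making $\theta r^2$ constant.

**Lemma 3.2** *Let $\rho\ge\sqrt n$ and $(X,y,S)\in\mathcal F^\circ$. The step of length $\theta^*=1/(6r^2)$ along $(dX,dy,dS)$ stays in $\mathcal F^\circ$ and reduces $\Psi$ by more than $1/17$.*

**Proof** By (3.6) and the Cauchy-Schwarz inequality, $r^2\ge\rho^2/(n+\rho)$. This is at least $\frac12$, since $\rho^2\ge n$ and $\rho^2\ge\rho$. Hence $\theta^*\le\frac13$, Lemma 3.1 applies, and the right side of (3.8) is at least $\frac{10}9\cdot\frac{23}{24}=\frac{115}{108}$. By (3.5), the reduction is at least $\log\frac{115}{108}\ge\frac7{115}>\frac1{17}$. **QED**

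With $\rho=\sqrt n$ and a starting point on the central path, the following is Algorithm 3.4 of [7].

**Algorithm 3.3** *Choose $(X^0,y^0,S^0)\in\mathcal F^\circ$, $\rho\ge\sqrt n$ and $\epsilon>0$, and put $k=0$. As long as $\langle X^k,S^k\rangle\ge\epsilon$, repeat the following steps.*

**Step 1** *Solve (3.2)-(3.3) at $(X,S)=(X^k,S^k)$.*

**Step 2** *Find $\bar\theta$ minimizing $\Psi(X+\theta dX,S+\theta dS)$ over those $\theta\ge0$ for which both matrices are positive definite.*

**Step 3** *Put $(X^{k+1},y^{k+1},S^{k+1})=(X^k,y^k,S^k)+\bar\theta(dX,dy,dS)$, and increase $k$ by one.*

Step 2 can fail to have a minimizer only if the search segment ends at a point with zero gap (see Section 4). In that case we take this end point, which is an exact solution, and the algorithm stops.

**Theorem 3.4** *Let $0<\epsilon\le\langle X^0,S^0\rangle$ and $\eta=n\log(\langle X^0,S^0\rangle/n)-\log\det(X^0S^0)$. Algorithm 3.3 reaches $\langle X^k,S^k\rangle<\epsilon$ in at most*

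$$
1+17\bigl(\rho\log(\langle X^0,S^0\rangle/\epsilon)+\eta\bigr) \tag{3.14}
$$

*iterations. In particular, if $\rho=\sqrt n$ and the starting point is on the central path, then $\eta=0$ and the number of iterations is $O(\sqrt n\log(\langle X^0,S^0\rangle/\epsilon))$.*

**Proof** For $X,S\succ0$, the arithmetic-geometric mean inequality for the eigenvalues of $X^{1/2}SX^{1/2}$ gives

$$
\Psi(X,S)\ge\rho\log\langle X,S\rangle+n\log n.
$$

At the starting point the two sides differ by $\eta$, which is zero if $X^0S^0=\mu I$.

Suppose that the algorithm has not stopped at the $k$-th iterate. Each of the $k$ preceding line searches did at least as well as the step of Lemma 3.2. Therefore

$$
\rho\log\epsilon\ \le\ \Psi(X^k,S^k)-n\log n\ \le\ \rho\log\langle X^0,S^0\rangle+\eta-\frac k{17}.
$$

So $k\le17(\rho\log(\langle X^0,S^0\rangle/\epsilon)+\eta)$, and (3.14) follows. **QED**

## 4 The search direction and the step-length

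We first check that Step 1 can be carried out. Let $\Pi$ be the orthogonal projection of $\mathcal S^n$ onto $L=\{Y\in\mathcal S^n:\langle A_i,Y\rangle=0,\ i=1,\dots,m\}$. Since the $A_i$ span $L^\perp$, eliminating $dS$ and $dy$ reduces (3.2)-(3.3) to

$$
\Pi\bigl(D^{-1}dX\,D^{-1}+\varphi(dX)\bigr)=\Pi(\tau X^{-1}-S),\qquad dX\in L. \tag{4.1}
$$

By (1.3), the operator on the left is positive definite on $L$. Hence $dX$ exists and is unique, (3.2) determines the symmetric matrix $dS$, and (3.3) can be solved for $dy$. If the $A_i$ are linearly dependent, any solution $dy$ may be used.

For Step 2, the admissible step-lengths form an interval $[0,\hat\theta)$. It is bounded, because on it

$$
0<\langle V,(V+\theta P)+(V+\theta Q)\rangle=2(n+\rho)-\theta\rho.
$$

At $\hat\theta$ both matrices are positive semi-definite and at least one is singular. If the gap there is positive, then $\Psi\to+\infty$ as $\theta\to\hat\theta$, and the minimum is attained. Otherwise the end point solves (1.1), by (2.1).

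The line search may also be omitted. The proof of Theorem 3.4 applies unchanged if $\theta^*=1/(6r^2)$ is taken in every iteration, and this value is available from

$$
r^2=\tau\langle X^{-1},S^{-1}\rangle-n+\rho. \tag{4.2}
$$

## 5 Conclusion

The iteration bound of Nie and Yuan follows from the single inequality (3.8). Its proof uses a difference of squares, $1+a\le e^a$ and the product inequality (3.7). No Taylor remainder is estimated, and the smallest eigenvalue of the current iterate never appears. The same argument covers every $\rho\ge\sqrt n$ and every strictly feasible starting point, with the bound (3.14). The constant $1/17$ was chosen for easy arithmetic. It is smaller than the $1/5$ that the standard analysis gives for monotone linear complementarity problems with $n\ge2$ [2], but this does not affect the order of the bound.

## References

[1] Zs. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* 5(2003) 51-92.

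[2] G.J. Gordon, Fast solutions to projective monotone linear complementarity problems, arXiv:1212.6958.

[3] E. de Klerk, *Aspects of Semidefinite Programming*, (Kluwer, Dordrecht, 2002).

[4] M. Kojima, S. Mizuno and A. Yoshise, An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems, *Math. Prog.* 50(1991) 331-342.

[5] M. Kojima, S. Shindoh and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, *SIAM J. Opt.* 7(1997) 86-125.

[6] Yu.E. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22(1997) 1-42.

[7] J. Nie and Y. Yuan, A potential reduction algorithm for an extended SDP problem, Report ICM-99-011, ICMSEC, Chinese Academy of Sciences, 1999. Journal version: doi:10.1007/BF02903846. Equation and theorem numbers refer to the report.

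[8] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, (John Wiley and Sons, Chichester, 1997).

[9] L. Schork and J. Gondzio, An inexact potential reduction method for linear programming, arXiv:1608.00020.

[10] K. Tanabe, Centered Newton method for mathematical programming, in *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 113, (Springer, Berlin, 1988) 197-206.

[11] M.J. Todd and Y. Ye, A centered projective algorithm for linear programming, *Math. Oper. Res.* 15(1990) 508-529.

[12] Y. Ye, *Interior Point Algorithms: Theory and Analysis*, (John Wiley and Sons, New York, 1997).
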